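# When Recourse Enters the Context: Sharp Stability Thresholds for In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A tabular in-context learner bases its decisions on recent labeled records. Once it offers recourse, some of those records belong to people who followed its advice. We ask how many such people the context can hold, in the linear self-attention model for which Dong et al. (2026) showed that in-context recourse converges to classical recourse. All labels are correct and noiseless, so least squares would be unaffected. The in-context learner instead has a sharp critical share. Below it, the decision rule stays accurate for exponentially many rounds. Above it, errors of constant size recur every $O(\log M)$ rounds, however large the context length $M$ is. The cheapest recourse that changes $k$ of $d$ independent features can have a critical share as small as $k/(d+k)$. Our main result is that the best dimension-free share over all $k$-sparse recourse algorithms is exactly $k/(2k+\kappa)$, where $\kappa$ is the condition number of the feature covariance. We also find the exact limit imposed by immutable features, and show that the unstable loop can be periodic or chaotic.

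## 1 Introduction

People who are refused a loan or a job by a predictive model often want to know what would change the decision. Algorithmic recourse gives them a feasible modification of their features that the model accepts (Wachter et al., 2017; Ustun et al., 2019).

On tabular data, such predictions can now be made by in-context learning (ICL), in which a frozen transformer reads labeled records and scores a new one (Hollmann et al., 2025). Dong et al. (2026) began the study of recourse in this setting. For linear self-attention, they showed that recourse approaches the recourse of the true linear model as contexts grow. They also proposed ASR-ICL, which searches for recourse in a small set of influential features.

Their analysis draws the context from a population that has never received recourse. A deployed system refreshes its context, and the new records include applicants who moved to its decision boundary. This suggests a question: **how large a share of the context can come from people who followed the model's own recourse?**

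One might expect that there is no limit, provided these applicants really improved and are labeled correctly. But the attention layer applies the feature covariance it learned in pre-training, and recourse changes that covariance. The recourse takers reveal the error of the current rule, and the learner can overcorrect it.

Our contributions are as follows.

- **A sharp threshold.** We attach an inflation $K$ to any recourse algorithm. Under a local regularity condition, the critical share is $1/(1+K)$, with finite contexts and finite pre-training prompts (Theorem 4.1).
- **Exact values.** For Euclidean recourse, the threshold is determined by the coefficient $\mathcal B$ of a vanishing term in the bound of Dong et al. If immutable features explain a fraction $R^2$ of the score variance, the best possible threshold is $(1-R^2)/(2-R^2)$ (Proposition 4.4).
- **Optimal sparse recourse.** The best dimension-free threshold for $k$-sparse recourse is $k/(2k+\kappa)$ (Theorem 5.2). The impossibility half covers nonlinear, randomized and personalized algorithms. The construction rests on an operator-norm form of Maurey's sparsification lemma in which one linear constraint is preserved at no cost.
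- **Dynamics above the threshold.** With one actionable feature, we exhibit an attracting two-cycle and a chaotic regime (Proposition 6.1).

## 2 Related Work

**Recourse and Retraining.** Altmeyer et al. (2023) observed by simulation that recourse shifts both data and models. Fokkema et al. (2024) showed that it can increase classification risk. König et al. (2025), whose mixture model we adopt, proved that recourse survives a Bayes-optimal refit if the action is conditionally independent of the new label given the new features. That condition holds in our setting. Avasarala et al. (2026) gave sufficient conditions for repeated retraining under causal recourse to converge, building on Perdomo et al. (2020). Hardt (2026) analyzed population retraining, where support-preserving changes of the feature distribution have no effect. Piliouras and Yu (2023) found chaos when predictions influence outcomes. In our loop the labeling function never changes, and we obtain matching conditions for stability and instability. We know of no earlier threshold for recourse under ICL, or of one that is optimal over recourse algorithms.

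**Linear Self-Attention.** Linear attention can implement preconditioned gradient descent (von Oswald et al., 2023; Ahn et al., 2023). Zhang et al. (2024) derived the trained one-layer predictor and showed that it is sensitive to an externally imposed covariate shift. Here the predictor causes the shift. The true rule remains a fixed point of the population dynamics, and the issue is its stability.

**Sparsification.** Sparse approximation by sampling goes back to Maurey (see Pisier, 1981). Wang and Li (2026) give sharp covariance bounds for unbiased sparsification of probability vectors. We need signed vectors and an arbitrary linear constraint, and we allow bias. Our proof uses volume sampling (Deshpande et al., 2006) and the spectral formula for its expected error (Belhadji et al., 2020).

## 3 Preliminaries

Applicants have features $x\sim\mathcal N(0,\Lambda)$ in $\mathbb R^d$, where $d\ge2$ and $\Lambda\succ0$. Their true score is $w^\top x$ for a task $w\neq0$. Norms are Euclidean or operator norms unless marked otherwise, and $e_j$ is the $j$th coordinate vector.

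**In-context Learning.** Consider one linear self-attention layer trained on prompts of length $N$. Given demonstrations $(x_i,w^\top x_i)_{i\le M}$, it scores a query $x$ by $v^\top x$, where (Zhang et al., 2024)

$$
v=\Gamma^{-1}Sw,\qquad S=\frac1M\sum_{i=1}^Mx_ix_i^\top,\qquad \Gamma=\Big(1+\frac1N\Big)\Lambda+\frac{\operatorname{tr}\Lambda}{N}I. \tag{1}
$$

We call $v$ the *rule*. It accepts $x$ if $v^\top x\ge0$.

**Algorithmic Recourse.** A *recourse algorithm* takes the direction of $v$ and a rejected $x$, and returns a point $x'$ with $v^\top x'=0$. It may use fresh randomness for each applicant, and we assume $\mathbb E\|x'\|^2<\infty$. It is *$k$-sparse* if $x'-x$ always has at most $k$ nonzero entries. It is *directional* if

$$
x'=x-(v^\top x)\,a,\qquad v^\top a=1,
$$

where the possibly random vector $a$ is independent of $x$. *Euclidean recourse* uses $a=v/\|v\|^2$. This is the recourse of Dong et al. in the limit of vanishing proximity penalty, which they also take when proving their cost bound.

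## 4 Theoretical Analysis

We first define the feedback loop, then locate its threshold and evaluate it. All proofs are in Appendix A.

### 4.1 Problem Setup

**The Loop.** The rule $v_0$ is computed by (1) from $M$ fresh applicants. Given $v_t$, the next $M$ demonstrations are drawn independently as follows.

- With probability $1-p$, the demonstration is a fresh applicant.
- With probability $p$, it is the recourse point $x'$ of an applicant drawn conditionally on rejection by $v_t$.

Each demonstration is labeled with its true score, and (1) gives $v_{t+1}$. We call $p\in(0,1)$ the *recourse share*.

By symmetry, the same chain arises if each rejected applicant follows the advice with probability $2p\le1$ and only final features are recorded. Thus $p=1/2$ corresponds to full compliance. The *population loop* is the deterministic limit $M=N=\infty$.

Let $\theta_t$ be the angle between $\Lambda^{1/2}v_t$ and $\Lambda^{1/2}w$. The rule $v_t$ misclassifies a fraction $\theta_t/\pi$ of fresh applicants. In the degenerate case $v_t=0$ we set $\theta_t=\pi/2$. Nobody moves in that case, or when no recourse is feasible.

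**Inflation.** For the recourse point $x'$ of a random applicant rejected by $v$, define

$$
C(v)=\Lambda^{-1/2}\,\mathbb E[x'x'^\top]\,\Lambda^{-1/2},\qquad K(v)=\|C(v)\|=\max_{z\ne0}\frac{\mathbb E(z^\top x')^2}{z^\top\Lambda z}.
$$

The *inflation* $K$ is the largest factor by which recourse multiplies the second moment of a linear statistic. An algorithm is *regular at $w$* if, for $v$ in a neighborhood of $w$, the map $C$ is Lipschitz and $x'$ is uniformly sub-Gaussian. The *critical share* is

$$
p^*(w)=\frac1{1+K(w)}.
$$

### 4.2 The Critical Share

**Theorem 4.1 (Sharp Threshold).** *Let the recourse algorithm be regular at $w$. The constants $c,\theta_*>0$ below may depend on the algorithm, $\Lambda$, $w$ and $p$, but not on $M$, $N$, $T$ or $\delta\in(0,1)$.*

*(a) Suppose $p<p^*(w)$. If $\varepsilon:=\frac1N+\sqrt{\frac{\ln(2dT/\delta)}M}\le\frac1c$, then with probability at least $1-\delta$,*

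$$
\max_{t<T}\theta_t\le c\,\varepsilon .
$$

*(b) Suppose $p>p^*(w)$ and $M,N\ge c$. Fix any window of $\lceil c\ln M\,\ln(2/\delta)\rceil$ consecutive rounds. Conditionally on the past, with probability at least $1-\delta$ the window contains a round with $\theta_t\ge\theta_*$.*

**Remark.** Below the threshold, the error tends to zero as $M,N\to\infty$, uniformly over $e^{o(M)}$ rounds. Above it, squaring the context length at most doubles the bound on the time to failure. The error passes to the advice. For directional algorithms, Lemma 4.3 below gives $\mathbb E(w^\top x')^2\ge(w^\top\Lambda w)\sin^2\theta_t$, whereas classical recourse has $w^\top x'=0$.

The same threshold has a global form that needs no regularity.

**Proposition 4.2.** *Consider the population loop of an algorithm defined for all $v\ne0$.*

*(a) If $p\le\inf_vp^*(v)$, then for every task and every initial rule, $\theta_t$ is nonincreasing and $\tan\theta_t\le t^{-1/2}$ for $t\ge1$. Convergence is geometric if $p<\inf_vp^*(v)$.*

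*(b) If $p>p^*(v)$, there are tasks arbitrarily close to $v$ for which one round started at $v$ increases the error.*

### 4.3 Euclidean, Sparse and Constrained Recourse

**Lemma 4.3 (Inflation of Directional Recourse).** *Put $s^2=v^\top\Lambda v$, $u=\Lambda^{1/2}v/s$ and $y=\Lambda v/s^2$. A directional algorithm has*

$$
C(v)=I-uu^\top+\mathbb E\,bb^\top,\qquad K(v)=1+\|\mathbb E\,bb^\top\|,\qquad b=s\Lambda^{-1/2}(a-y).
$$

*If $a$ is deterministic, then $K(v)=(v^\top\Lambda v)(a^\top\Lambda^{-1}a)$. If $\mathbb E(a-y)(a-y)^\top\preceq\tau\|y\|^2I$ and $\Lambda$ has condition number at most $\kappa$, then $K(v)\le1+\tau\kappa$.*

Hence $a=y$, the cheapest move in Mahalanobis distance, is the only directional recourse whose critical share reaches $1/2$.

**Proposition 4.4 (Exact Thresholds).**

*(a) Euclidean recourse has*

$$
p^*(w)=\Big(2+\frac{\mathcal B}{2\operatorname{tr}\Lambda}\Big)^{-1},\qquad \mathcal B=\frac{2\operatorname{tr}\Lambda}{\|w\|^4}\Big[(w^\top\Lambda w)(w^\top\Lambda^{-1}w)-\|w\|^4\Big].
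$$

*If $\Lambda$ has condition number $\kappa$, the minimum over tasks is $4\kappa/(\kappa^2+6\kappa+1)$.*

*(b) Let $\Lambda=I$ and $k\le d$. The $k$-sparse recourse of least Euclidean cost has $p^*(w)=\|w_J\|^2/(\|w\|^2+\|w_J\|^2)$, where $J$ indexes the $k$ largest $|w_j|$. The minimum over tasks is $k/(d+k)$.*

*(c) Suppose some features are immutable and explain a fraction $R^2<1$ of the variance of $w^\top x$. The maximum of $p^*(w)$ over all algorithms that leave them unchanged is*

$$
\frac{1-R^2}{2-R^2}.
$$

*The algorithm in (a) and a maximizer in (c) are regular at $w$. So is the algorithm in (b) when $J$ is unique.*

**Remark.** In the cost bound of Dong et al., $\mathcal B$ enters only through a vanishing term $\mathcal B/N$. In the loop it decides stability even when $N=\infty$. At full compliance, Euclidean recourse is unstable unless $w$ is an eigenvector of $\Lambda$. Part (c) complements their feasibility result: one unbounded actionable feature gives everyone recourse, but the context may tolerate very few of the people who take it.

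### 4.4 Discussions

Two obvious remedies are a deeper model and a longer memory. We call the population loop linearly stable or unstable according to whether its Jacobian at the direction of $w$ has spectral radius below or above one.

**Proposition 4.5.** *Let the algorithm be regular at $w$, and put $K=K(w)$.*

*(a) Replace (1) by $L$ steps of preconditioned gradient descent, $v=w-(I-\Lambda^{-1}S)^Lw$. If $p(K-1)>1$, the loop is linearly unstable for every $L$. If $p(K-1)<1$, it is linearly stable for all large $L$.*

*(b) Keep one layer, and draw the recourse takers equally from the last $W$ rules. The loop is linearly stable if $p<W/(W+K)$ and linearly unstable if $p>W/(W+K)$.*

Repeating the pre-trained step therefore raises the threshold only from $1/(K+1)$ to at most $1/(K-1)$. Pooling works, but needs about $pK/(1-p)$ rounds of history, which can grow linearly with $d$ for sparse recourse. Moreover, a provider of recourse may control neither the model nor its context. We next ask what can be achieved by changing only the advice.

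## 5 Method

### 5.1 Challenges & Motivations

Sparse recourse makes large changes to few features. When everyone changes the same features, the inflation is large.

For example, take $\Lambda=I$ and a unit vector $v$ with equal entries. Draw a set $J$ of $k$ features independently of the applicant, and make the cheapest move within $J$. With $q_j=\Pr(j\in J)/k$, Lemma 4.3 and Jensen's inequality give

$$
K\ge\|\mathbb Ea\|^2=d\sum_jq_j^2\ge d\,e^{-H(q)},
$$

where $H$ is Shannon entropy. The quantity $e^{H}$ is the feature concentration statistic that ASR-ICL makes small, evaluated here across applicants.

We therefore want advice that is sparse for each person and spread out over the population. By Lemma 4.3, the random direction should approximate the dense vector $y$. It must also satisfy $v^\top a=1$ exactly, so that every applicant reaches the boundary.

### 5.2 Optimal Sparse Recourse

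Maurey's sampling argument gives a $k$-sparse approximation of $y$ with covariance at most $(\|y\|^2/k)I$. The next lemma shows that any one linear constraint can be added without weakening this bound.

**Lemma 5.1 (Sparsification with a Linear Constraint).** *Let $v\ne0$, $y\in\mathbb R^d$, $k\ge1$ and $\epsilon>0$. There is a random $k$-sparse vector $a$, taking finitely many values, such that $v^\top a=v^\top y$ always and*

$$
\mathbb E(a-y)(a-y)^\top\preceq\Big(\frac{\|y\|^2}k+\epsilon\Big)I .
$$

**Theorem 5.2 (Optimal Threshold for Sparse Recourse).** *Fix an integer $k\ge1$ and a number $\kappa\ge1$.*

*(a) Let $p<\frac k{2k+\kappa}$. For every $d$ and every $\Lambda$ of condition number at most $\kappa$, some $k$-sparse algorithm is regular at every task and has $p<\inf_wp^*(w)$.*

*(b) Let $p>\frac k{2k+\kappa}$. For every sufficiently large $d$, there are a covariance $\Lambda$ of condition number $\kappa$ and a nonempty open set of tasks on which every $k$-sparse algorithm has $p>p^*(w)$.*

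**Remark.** In case (a), Theorem 4.1(a) holds for every task, and the population loop converges geometrically from every start. In case (b), Theorem 4.1(b) applies at each of these tasks where the algorithm is regular, and Proposition 4.2(b) applies regardless. For $\Lambda=I$ and one change per person, the worst-case threshold improves from $1/(d+1)$ to $1/3$. No fixed sparsity level tolerates full compliance in all dimensions.

### 5.3 An Explicit Sampler

Lemma 5.1 is proved by duality. A direct procedure attains its bound in two cases and loses a constant factor otherwise.

For $z\ne0$, draw $j_1,\dots,j_n$ independently with probabilities $z_j^2/\|z\|^2$, and form the estimator of Hansen and Hurwitz (1943):

$$
\operatorname{Samp}(z,n)=\frac{\|z\|^2}n\sum_{l=1}^n\frac{e_{j_l}}{z_{j_l}} .
$$

For each applicant, draw a direction as follows.

1. If $\Lambda=I$ or $k=1$, use $a=\operatorname{Samp}(v/\|v\|^2,k)$.
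2. Otherwise draw $a_1=\operatorname{Samp}(y,k-1)$ and $a_2=\operatorname{Samp}(v/\|v\|^2,1)$ independently, where $y=\Lambda v/(v^\top\Lambda v)$. Use $a=a_1+(1-v^\top a_1)a_2$.

**Proposition 5.3.** *This algorithm is $k$-sparse. It has $K\le1+\kappa/k$ in case 1 and $K\le1+2\kappa/(k-1)$ in case 2. It is regular at $w$ whenever $w$ and $\Lambda w$ have no zero entry.*

Stability can cost effort. For $\Lambda=I$, the sampler has mean squared cost at most $(d+k-1)/k$. The cheapest $k$-sparse recourse costs $d/k$ on equal weights, but much less when a few weights dominate.

## 6 Case Study

Suppose only feature $j$ is actionable and $w_j\ne0$. Then recourse is forced to use $a=e_j/v_j$, and $K=K(w)=1/(1-R^2)$.

**Proposition 6.1.** *Assume $m:=\sqrt{K-1}>0$ and $\gamma:=pK/(1-p)>1$. The plane spanned by $w$ and $\Lambda^{-1}e_j$ is invariant under the population loop. On this plane, the signed error $z=\pm\tan\theta$ evolves by*

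$$
f(z)=\frac{-\gamma z}{(1-mz)^2+\gamma z^2},
$$

*where we extend the loop by continuity to the single infeasible value $z=1/m$.*

*(a) There is $c>0$ such that every orbit with $z_0\ne0$ alternates in sign and has $\liminf_t|z_t|\ge c$.*

*(b) The roots of $(m^2+\gamma)z^2=(\gamma-1)(1-2mz)$ form a two-cycle. If $\gamma\le2$ or $p\ge1/2$, the cycle is locally attracting in the full space of directions. For $p=1/2$, one of its rules is a multiple of $\Lambda^{-1}e_j$.*

*(c) If $p\le0.15$ and $\gamma\ge24$, then $f\circ f$ has a point of period three, and so is chaotic in the sense of Li and Yorke (1975).*

As an illustration, take 14 independent standardized features of equal weight, one of them actionable. The critical share is $1/15$. At full compliance, every second rule on the attracting cycle ignores the other 13 features. That rule misclassifies a fraction $\arctan(\sqrt{13})/\pi\approx41\%$ of applicants, although its context is infinite and correctly labeled.

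## 7 Conclusion

The convergence of in-context recourse to classical recourse survives feedback below the share $1/(1+K)$ and fails above it. Sending everyone along the same few features makes this share small. Randomizing the features raises it to the optimal dimension-free value $k/(2k+\kappa)$.

These results concern linear self-attention, unbounded Gaussian features, and a fixed recourse algorithm that stops at the boundary. We have not tested whether large tabular models behave in the same way. A learner that inverts the covariance of its actual context would not.

## A Omitted Proofs

Conditioning on rejection does not change the law of any even function of $x$. We use this fact throughout.

Sections A.1, A.2, A.4 and A.8 use *whitened coordinates*. We replace $x,v,w$ by $\Lambda^{-1/2}x,\Lambda^{1/2}v,\Lambda^{1/2}w$ and scale so that $\|w\|=1$. Then (1) reads $v=ASw$, where $A=\Lambda^{1/2}\Gamma^{-1}\Lambda^{1/2}=I+O(1/N)$. Since recourse ends on the boundary, $C(v)v=0$. The population loop is

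$$
v^+=(1-p)w+p\,C(v)w. \tag{2}
$$

### A.1 Proof of Theorem 4.1

**Local form of the loop.** For $w^\top v>0$, let $\chi(v)=v/(w^\top v)-w\in w^\perp$. Then $z_t=\chi(v_t)$ has norm $\tan\theta_t$. Let $X$ be a demonstration generated under the rule $w+z$. Because $C(w+z)(w+z)=0$, the mean of $XX^\top w$ is

$$
F(z)=(1-p)w-p\,C(w+z)z .
$$

Thus $z_{t+1}=\psi(F(z_t)+\eta_t)$, where $\psi=\chi\circ A$ and $\eta_t$ is an average of $M$ conditionally independent centered copies of $XX^\top w$.

Put $\Phi=\psi\circ F$. Let $G$ be the restriction of $\frac p{1-p}C(w)$ to $w^\perp$. It is positive semidefinite with norm $\gamma=pK(w)/(1-p)$, so $\gamma<1$ in part (a) and $\gamma>1$ in part (b).

The derivative of $\chi$ at $(1-p)w$ is $P/(1-p)$, where $P$ projects onto $w^\perp$. By regularity, $z\mapsto(C(w+z)-C(w))z$ has Lipschitz constant $O(r)$ on the ball $B_r\subset w^\perp$. Hence for every $\epsilon\in(0,1/4]$ there are $r,r_1>0$ such that, for all large $N$, all $z,z'\in B_r$ and all $\|\eta\|\le r_1$,

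$$
\|\Phi(z)-\Phi(z')+G(z-z')\|\le\epsilon\|z-z'\|,\qquad\|\Phi(0)\|=O(1/N), \tag{3}
$$

$$
\|D\psi(F(z)+\eta)-P/(1-p)\|\le\epsilon. \tag{4}
$$

In particular, $\|z_{t+1}-\Phi(z_t)\|\le c_0\|\eta_t\|$ whenever $z_t\in B_r$ and $\|\eta_t\|\le r_1$, where $c_0=1+1/(1-p)$. On $B_r$ the coordinates of $XX^\top w$ are uniformly sub-exponential.

**Part (a).** Choose $\epsilon$ with $\gamma+\epsilon<1$. Given $z_t\in B_r$, Bernstein's inequality gives $\|\eta_t\|=O\big(\sqrt{\ln(2dT/\delta)/M}\big)$ except with probability $\delta/T$. On this event, (3) gives

$$
\|z_{t+1}\|\le(\gamma+\epsilon)\|z_t\|+c_1\varepsilon
$$

for a constant $c_1$. The same estimate for the initial context gives $\|z_0\|\le c_1\varepsilon$, after enlarging $c_1$. By induction and a union bound, $\|z_t\|\le c_1\varepsilon/(1-\gamma-\epsilon)\le r$ for all $t<T$, provided $\varepsilon$ is small enough.

**Part (b).** We combine a cone argument with the principle that noise expels a process from an unstable point (compare Pemantle, 1990).

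Let $U$ be the top eigenspace of $G$, and let $V$ be its orthogonal complement in $w^\perp$. Put $\gamma_2=\|G|_V\|<\gamma$, with $\gamma_2=0$ if $V=\{0\}$. Fix $\mu\in(\max\{1,\gamma_2\},\gamma)$, and take $2\epsilon\le\min\{\gamma-\mu,\mu-\gamma_2\}$. The function $h(\xi)=\|\xi_U\|-\|\xi_V\|$ is 2-Lipschitz. For $\xi=z-z'$ with $z,z'\in B_r$, (3) yields

$$
h(\Phi(z)-\Phi(z'))\ge(\gamma-2\epsilon)\|\xi_U\|-(\gamma_2+2\epsilon)\|\xi_V\|\ge\mu\,h(\xi). \tag{5}
$$

Let $n=\lceil\ln M/(2\ln\mu)\rceil$. Call $z$ *trapped* if there is a sequence $z=\zeta_0,\dots,\zeta_n$ in $B_r$ with

$$
\|\zeta_s-\Phi(\zeta_{s-1})\|\le c_2s/\sqrt M\qquad(1\le s\le n),
$$

where $c_2$ is fixed in Step 1.

*Step 1: untrapped points escape.* While the chain is in $B_r$, Chebyshev's inequality shows that its $s$th subsequent noise term exceeds $c_2s/(c_0\sqrt M)$ with conditional probability $O((c_2s)^{-2})$. Fix $c_2$ so that these probabilities sum to at most $1/2$. For large $M$, all these noise levels with $s\le n$ are below $r_1$.

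If none is exceeded and the chain remains in $B_r$ for $n$ steps, its path shows that its starting point is trapped. So from an untrapped point, the chain is outside $B_r$ within $n$ steps with probability at least $1/2$.

*Step 2: the trapped set is thin.* Let $z,z'$ be trapped, with sequences $\zeta_s,\zeta_s'$, and put $h_s=h(\zeta_s-\zeta'_s)$. By (5), $h_s\ge\mu h_{s-1}-4c_2s/\sqrt M$. Also $h_n\le2r$ and $\mu^{-n}\le M^{-1/2}$. Therefore

$$
h(z-z')\le c_3/\sqrt M,\qquad c_3=2r+4c_2\sum_{s\ge1}s\mu^{-s}. \tag{6}
$$

*Step 3: one round avoids the trapped set with constant probability.* Fix $z\in B_r$ and a unit vector $e\in U$. Put $\ell=c_3+6$, and let $E_\pm\subset\mathbb R^d$ be the unit balls centered at $\pm\ell e$. If $\sqrt M\eta_\pm\in E_\pm$ and $M$ is large, (4) gives

$$
\sqrt M\,h\big(\psi(F(z)+\eta_+)-\psi(F(z)+\eta_-)\big)\ge\frac{2\ell-4}{1-p}-2\epsilon(2\ell+2)\ge\ell-5>c_3 .
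$$

By (6), at least one of the two balls leads only to untrapped points.

By the law of total variance, the fresh applicants ensure $\operatorname{Cov}(XX^\top w)\succeq(1-p)(I+ww^\top)$. The third moments of $XX^\top w$ are uniformly bounded on $B_r$. The multivariate Berry–Esseen theorem (Bentkus, 2003) bounds the Gaussian approximation error on convex sets by $400d^{1/4}\mathbb E\|Z\|^3/\sqrt M$, for i.i.d. centered summands $Z$ with identity covariance. Applying it after standardization shows that $\sqrt M\eta_t$ falls in each of $E_\pm$ with probability at least some $q>0$, uniformly in $z\in B_r$ and in large $M,N$.

By Steps 1 and 3, any block of $n+2$ rounds contains a round with $\theta_t>\theta_*:=\arctan r$, with conditional probability at least $q/2$. Taking $\lceil(2/q)\ln(1/\delta)\rceil$ consecutive blocks completes the proof. ∎

### A.2 Proof of Proposition 4.2

In (2), $w^\top v^+\ge1-p$ because $C(v)\succeq0$. Also $\|C(v)w\|\le K(v)\sin\theta$ because $C(v)v=0$. Hence $\theta^+<\pi/2$ and

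$$
\tan\theta^+\le\frac{pK(v)}{1-p}\sin\theta .
$$

In case (a) the factor is at most one. So $\theta^+\le\theta$ and $\cot^2\theta^+\ge1+\cot^2\theta$, which gives $\cot^2\theta_t\ge t$. Under strict inequality the factor is uniformly below one.

For (b), let $u=v/\|v\|$, and let $e\perp u$ be a top unit eigenvector of $C(v)$. For $w=u\cos\theta+e\sin\theta$, (2) gives

$$
\tan\theta^+=\frac{pK(v)\sin\theta\cos\theta}{1-p+pK(v)\sin^2\theta}.
$$

This exceeds $\tan\theta$ for all small $\theta>0$. ∎

### A.3 Proofs of Lemma 4.3 and Proposition 4.4

**Lemma 4.3.** Expanding $x'=x-(v^\top x)a$ and using $\Lambda v=s^2y$ gives

$$
\mathbb E\,x'x'^\top=\Lambda-s^2yy^\top+s^2\,\mathbb E(a-y)(a-y)^\top .
$$

This is the formula for $C$. The formula for $K$ follows because $u^\top b=v^\top(a-y)=0$. For deterministic $a$, we get $K=1+\|b\|^2=\|u+b\|^2=s^2a^\top\Lambda^{-1}a$. The last claim follows from $s^2\|y\|^2=v^\top\Lambda^2v/(v^\top\Lambda v)\le\lambda_{\max}(\Lambda)$. ∎

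**Proposition 4.4.** For (a), the lemma gives

$$
K(w)=\frac{(w^\top\Lambda w)(w^\top\Lambda^{-1}w)}{\|w\|^4}=1+\frac{\mathcal B}{2\operatorname{tr}\Lambda}.
$$

By the Kantorovich inequality, the maximum is $(\kappa+1)^2/(4\kappa)$. It is attained at a sum of unit eigenvectors for the two extreme eigenvalues.

For (b), the cheapest direction is $a=w_J/\|w_J\|^2$. So $K(w)=\|w\|^2/\|w_J\|^2\le d/k$, with equality for equal weights.

For (c), choose $z\ne0$ supported on the immutable features so that $z^\top x$ and $w^\top x$ have squared correlation $R^2$. Let $\xi=z-\beta w$, where $\beta$ is the regression coefficient of $z^\top x$ on $w^\top x$. Then $\xi^\top\Lambda\xi=(1-R^2)z^\top\Lambda z$. Under the rule $w$, every admissible algorithm has $\xi^\top x'=z^\top x'=z^\top x$. Thus $K(w)\ge1/(1-R^2)$.

For equality, let $J$ be the actionable set. The matrix $Q=((\Lambda^{-1})_{JJ})^{-1}$ is the covariance of $x_J$ given the immutable features. The direction $a=Qv_J/(v_J^\top Qv_J)$, supported on $J$, has

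$$
K(w)=\frac{w^\top\Lambda w}{w_J^\top Qw_J}=\frac1{1-R^2}.
$$

In each case $a$ is smooth near $w$ under the stated conditions, which gives regularity. ∎

### A.4 Proof of Proposition 4.5

(a) Since $I-S=p(I-C(v))$, the update is $v^+=(1-p^L)(w+G_L(v)w)$, where

$$
G_L(v)=\frac{p^L\big(I-(I-C(v))^L\big)}{1-p^L},\qquad G_L(v)v=0 .
$$

As in A.1, the Jacobian is $-G_L(w)$ on $w^\perp$. Its eigenvalues have modulus $|p^L-(p(1-\lambda))^L|/(1-p^L)$, where $\lambda\in[0,K]$ runs over the eigenvalues of $C(w)$ on $w^\perp$. If $p(K-1)>1$, the choice $\lambda=K$ gives modulus above one. If $p(K-1)<1$, all moduli tend to zero as $L\to\infty$.

(b) The linearization is $z_{t+1}=-\frac1WG\sum_{i=0}^{W-1}z_{t-i}$. An eigenvalue $Wc$ of $G$ contributes the characteristic polynomial $\lambda^W+c(\lambda^{W-1}+\dots+1)$. If $c>1$, the product of its roots has modulus above one. If $c=0$, all roots are zero.

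For $0<c<1$, multiplying by $\lambda-1$ shows that every root satisfies $\lambda^{W+1}=(1-c)\lambda^W+c$. If $|\lambda|\ge1$, the triangle inequality forces $\lambda^W=1$, and then $\lambda=1$. But $1$ is not a root of the original polynomial. So the threshold is $\gamma=W$, that is, $p=W/(W+K)$. ∎

### A.5 Proof of Lemma 5.1

If $k\ge d$, take $a=y$. Assume $k<d$, and write $\|z\|_L^2=z^\top Lz$.

*Step 1: the top eigenvalue can be discarded.* Let $L\succ0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. We claim that some $k$-sparse $a$ satisfies

$$
\|y-a\|_L^2\le\frac{\|y\|^2}k(\operatorname{tr}L-\lambda_1). \tag{7}
$$

This is a volume sampling computation, included for completeness. For a Euclidean orthonormal basis $(b_i)$, let $g_J=\det(b_i^\top Lb_j)_{i,j\in J}$, and set

$$
\Psi=\sum_{|J|=k}g_J\,\operatorname{dist}_L\big(y,\operatorname{span}\{b_j:j\in J\}\big)^2 .
$$

The summand is the squared $L$-norm of $(\bigwedge_{j\in J}b_j)\wedge y$. So $\Psi$ is the squared Hilbert–Schmidt norm of $\omega\mapsto\omega\wedge y$, with the Euclidean norm on the domain and the $L$-norm on the range. It therefore does not depend on the basis. Likewise $\sum_Jg_J=\sigma_k(\lambda)$ in every basis, where $\sigma_k$ is the $k$th elementary symmetric polynomial.

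In an eigenbasis of $L$,

$$
\Psi=\sum_i(b_i^\top y)^2\,\lambda_i\,\sigma_k(\lambda_{-i}),
$$

where $\lambda_{-i}$ omits $\lambda_i$. The coefficient $\lambda_i\sigma_k(\lambda_{-i})=\sigma_{k+1}(\lambda)-\sigma_{k+1}(\lambda_{-i})$ is largest for $i=1$. Since $k\sigma_k\le\sigma_1\sigma_{k-1}$ for nonnegative arguments,

$$
\lambda_1\sigma_k(\lambda_{-1})\le\frac{\operatorname{tr}L-\lambda_1}k\,\lambda_1\sigma_{k-1}(\lambda_{-1})\le\frac{\operatorname{tr}L-\lambda_1}k\,\sigma_k(\lambda).
$$

So $\Psi/\sigma_k(\lambda)$ is at most the right side of (7). In the coordinate basis, this ratio is a weighted average of squared distances from $y$ to coordinate subspaces of dimension $k$. This proves (7).

*Step 2: imposing the constraint.* Let $W\succ0$, and apply (7) to $L=W+tvv^\top$. Since $\lambda_1\ge t\|v\|^2$, we obtain a $k$-sparse $a_t$ with

$$
\|y-a_t\|_W^2+t\big(v^\top(y-a_t)\big)^2\le\|y\|^2\operatorname{tr}W/k .
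$$

The vectors $a_t$ are bounded. Any limit point $a$ as $t\to\infty$ is $k$-sparse and satisfies $v^\top a=v^\top y$ and $\|y-a\|_W^2\le\|y\|^2\operatorname{tr}W/k$.

*Step 3: duality.* Let $\mathcal H$ be the convex hull of the matrices $(a-y)(a-y)^\top$ over $k$-sparse $a$ with $v^\top a=v^\top y$. Let $\mathcal K$ be the closure of $\mathcal H+\{Y:Y\succeq0\}$.

Suppose $(\|y\|^2/k)I\notin\mathcal K$. Separation gives a symmetric $W$ with

$$
\inf_{X\in\mathcal K}\operatorname{tr}(WX)>\|y\|^2\operatorname{tr}W/k .
$$

Finiteness of the infimum forces $W\succeq0$. All members of $\mathcal K$ are positive semidefinite, so the strict inequality survives adding a small positive multiple of $I$ to $W$. This contradicts Step 2. Hence $(\|y\|^2/k)I\in\mathcal K$, and some $X\in\mathcal H$ has $X\preceq(\|y\|^2/k+\epsilon)I$. ∎

### A.6 Proof of Theorem 5.2

**Part (a).** Choose $K_0$ with $1+\kappa/k<K_0<(1-p)/p$. For each unit vector $v_0$, Lemmas 5.1 and 4.3 give a random $k$-sparse direction $a$, taking finitely many values, with $K(v_0)<K_0$. On a neighborhood of $v_0$, the direction $a/(v^\top a)$ is bounded and smooth in $v$, and still has $K(v)<K_0$.

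Cover the sphere by finitely many such neighborhoods. For each applicant, choose one of the local algorithms at random, with probabilities given by a smooth subordinate partition of unity. The resulting $C(v)$ is a smooth convex combination of matrices of norm below $K_0$. The directions are bounded, so $x'$ is uniformly sub-Gaussian. The algorithm is therefore regular everywhere and has $p^*\ge1/(1+K_0)>p$.

**Part (b).** Let $d\ge\kappa$, $\omega=(1,\dots,1)/\sqrt d$ and $\Lambda=I+(\kappa-1)\omega\omega^\top$. Each feature has variance at most 2, so $\mathbb Ee^{x_j^2/8}\le\sqrt2$. By Jensen's inequality, $\mathbb E\max_jx_j^2\le\ell:=8\ln(2d)$.

Fix a unit vector $v$ and any $k$-sparse algorithm. Put $\xi=x'-x$ and $\Delta^2=\mathbb E\|\xi\|^2$. From $v^\top\xi=-v^\top x$ and Cauchy–Schwarz,

$$
\Delta^2\ge\Delta_0(v)^2:=\frac{v^\top\Lambda v}{\max_{|J|\le k}\|v_J\|^2}.
$$

Sparsity also gives $|x^\top\xi|\le\sqrt k\,\|\xi\|\max_j|x_j|$, however $\xi$ depends on $x$. Hence

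$$
\mathbb E\|x'\|^2\ge d+\Delta^2-2\Delta\sqrt{k\ell}.
$$

The right side increases in $\Delta$ for $\Delta\ge\sqrt{k\ell}$. Since $\Lambda^{-1}\succeq I-\omega\omega^\top$ and $\omega^\top x'=(\omega-v)^\top x'$,

$$
dK(v)\ge\operatorname{tr}C(v)=\mathbb E\,x'^\top\Lambda^{-1}x'\ge(1-\|\omega-v\|^2)\,\mathbb E\|x'\|^2 .
$$

For large $d$ we have $\Delta_0(\omega)^2=\kappa d/k>k\ell$. So for $v$ near $\omega$,

$$
K(v)\ge(1-\|\omega-v\|^2)\Big(1+\frac{\Delta_0(v)^2-2\Delta_0(v)\sqrt{k\ell}}d\Big).
$$

This bound is continuous in $v$ and independent of the algorithm. At $v=\omega$ it equals $1+\kappa/k-2\sqrt{\kappa\ell/d}$, which exceeds $(1-p)/p$ for large $d$. Thus $p>p^*(v)$ on a neighborhood of $\omega$, for all algorithms at once. ∎

### A.7 Proof of Proposition 5.3

The vector $\operatorname{Samp}(z,n)$ is $n$-sparse, has mean $z$, and has covariance at most $(\|z\|^2/n)I$. Its inner product with $z$ is always $\|z\|^2$. So in both cases $a$ is $k$-sparse and $v^\top a=1$. Put $y_0=v/\|v\|^2$, and note that $y-y_0\perp y_0$.

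In case 1,

$$
\mathbb E(a-y)(a-y)^\top\preceq\big(\|y_0\|^2/k+\|y-y_0\|^2\big)I=(\|y\|^2/k)I,
$$

because either $y=y_0$ or $k=1$.

In case 2, put $\xi=a_1-y$. Then

$$
a-y=(I-y_0v^\top)\xi-(v^\top\xi)(a_2-y_0).
$$

The two terms are uncorrelated, since $a_2$ is independent of $\xi$ and has mean $y_0$. The matrix $I-y_0v^\top$ is an orthogonal projection, and $\|v\|\|y_0\|=1$. So each term has second moment at most $\frac{\|y\|^2}{k-1}I$.

Lemma 4.3 now gives both bounds. When $w$ and $\Lambda w$ have no zero entry, the finitely many values of $a$ and their probabilities are smooth near $w$. ∎

### A.8 Proof of Proposition 6.1

In whitened coordinates, scale the actionable direction $\alpha$ so that $w^\top\alpha=1$. Lemma 4.3 gives $\|\alpha\|^2=K$, so $\alpha=w-me$ for a unit vector $e\perp w$. Write $v=w+ze+\xi$ with $\xi\perp w,e$, and put $D=\alpha^\top v=1-mz$. Then $C(v)=\Pi\Pi^\top$ for $\Pi=I-\alpha v^\top/D$. Multiplying out gives

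$$
D^2C(v)w=(Kz^2+\|\xi\|^2)\,w-(Kz+m\|\xi\|^2)\,e-D\xi .
$$

With $g=p/(1-p)$ and $\Delta=D^2+\gamma z^2+g\|\xi\|^2$, the loop (2) becomes

$$
z^+=-\frac{\gamma z+gm\|\xi\|^2}\Delta,\qquad\xi^+=-\frac{gD}\Delta\,\xi. \tag{8}
$$

Setting $\xi=0$ gives $f$. Put $Q=m^2+\gamma$ and $\beta=m/\sqrt Q<1$. On the plane, $\Delta=1-2mz+Qz^2$.

**Part (a).** The map $f$ is bounded, reverses signs, vanishes only at 0, and has $f'(0)=-\gamma$. So there are $\mu>1$ and $c>0$ with $|f(z)|\ge\min\{\mu|z|,c\}$ on the range of $f$. The claim follows by iteration.

**Part (b).** The roots $z_\pm$ satisfy

$$
z_+z_-=-\frac{\gamma-1}Q,\qquad z_++z_-=-\frac{2m(\gamma-1)}Q,
$$

so $1/z_++1/z_-=2m$. At either root $\Delta=\gamma(1-2mz)$, which gives $1/f(z)=2m-1/z$. Thus $f$ swaps the roots, and $\Delta_+\Delta_-=\gamma^2$.

The Jacobian of (8) is block diagonal at $\xi=0$. Using $f'(z)=-\gamma(1-Qz^2)/\Delta^2$, the multipliers of the cycle along and across the plane are

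$$
\frac{(\gamma-2)^2-4\beta^2(\gamma-1)^2}{\gamma^2}\qquad\text{and}\qquad\frac{1+\beta^2(\gamma-1)}{K^2}.
$$

The second lies in $(0,1/K)$, because $\beta^2(\gamma-1)<m^2$. The first is below 1, and it exceeds $-1$ exactly when $(2\beta^2-1)(\gamma-1)^2<1$. This holds if $\gamma\le2$. It also holds if $p\ge1/2$, since then $\gamma>m^2$ and $\beta^2<1/2$.

For $p=1/2$ we have $\gamma=1+m^2$, and $z=-m$ is a root. The corresponding rule is $\alpha$, which is a multiple of $\Lambda^{-1}e_j$ in the original coordinates.

**Part (c).** In the coordinate $Y=1/(\sqrt Q\,z)$, the map is $Y\mapsto-q(Y)/\gamma$, where $q(Y)=Y+1/Y-2\beta$. Its second iterate is the continuous self-map of $(0,\infty)$ given by

$$
\Theta(Y)=\frac1{q(Y)}+\frac{2\beta}\gamma+\frac{q(Y)}{\gamma^2}.
$$

The hypotheses give $g\le3/17$ and $K=\gamma/g\ge136$. So $\gamma/m^2=gK/(K-1)\le8/45$, and $11/12<\beta<1$. Therefore

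$$
\Theta(\tfrac13)\le\tfrac34+\tfrac1{12}+\tfrac{3/2}{576}<1,\qquad\Theta(1)>6,\qquad\Theta(6)\le\tfrac6{25}+\tfrac1{12}+\tfrac{13/3}{576}<\tfrac13 .
$$

For $I_0=[\frac13,1]$ and $I_1=[1,6]$, it follows that $\Theta(I_0)\supseteq I_1$ and $\Theta(I_1)\supseteq I_0\cup I_1$. The covering cycle $I_0\to I_1\to I_1\to I_0$ yields a point $Y\in I_0$ with $\Theta(Y)\in I_1$ and $\Theta^3(Y)=Y$. This point is not fixed, because $I_0\cap I_1=\{1\}$ and $\Theta(1)\ne1$. So it has period three. ∎
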